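\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{A Sauer--Shelah Lemma for Effective Size:\\
Shattered Sets, Signs of Literals and Ports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effective size $M(X)$ of a set $X$ of Boolean assignments is the sum of the
entries of the inverse of the matrix $(q^{d(x,y)})_{x,y\in X}$, where $0<q<1$.
It is Leinster's magnitude, and Cui, Liu and Yu use it, with $q=1/2$, to bound
the cost of local search for 3-SAT. We relate it to the generating polynomial
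$Z_X$ of the sets shattered by $X$. If $X$ is ample, as the solution spaces of
monotone and of tree-like formulas are, then $M(X)=Z_X(\frac{1-q}{1+q})$. This
value is not an upper bound in general, even for 3-CNFs. We prove that every $X$
satisfies $M(X)\le Z_X(1-q)$, and that every coefficient of this bound is
optimal within a factor $0.37$. The extremal examples are Horn formulas of
growing width built from secret sharing. Finally, for $q=1/2$, every 3-CNF on
$n$ variables whose clauses cannot be hit by fewer than $\tau$ variables has
effective size at most $(4/3)^n(63/64)^\tau$, with equality for $\tau$ disjoint
3-clauses.
\end{abstract}

\section{Introduction}

Derandomized local search for $k$-SAT covers a set $X\subseteq\{0,1\}^n$ of
candidate assignments by Hamming balls. A ball of radius $r$ is searched in time
about $(k-1)^r$, so the cost of the search is governed by the matrix
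\[
 K[X]=\bigl(q^{d(x,y)}\bigr)_{x,y\in X},
\]
where $d$ is the Hamming distance and $q=1/(k-1)$. The solution $w_X$ of
$K[X]w_X=\one$ is the \emph{balanced weight} of $X$, and the sum $M(X)$ of its
entries is the \emph{effective size}~\cite{CLY}.

We allow any $q\in(0,1)$. As $q\to0$, the effective size tends to $|X|$, and the
Sauer--Shelah lemma bounds $|X|$ by the number of sets that $X$ shatters. One
consequence is that, once the variable sets of the clauses are fixed, the
monotone formula has the most solutions. We ask what happens for $q>0$.
\emph{How large can the effective size be, given the shattered sets? Is the
monotone formula still the worst one?}

\subsection{Brief Review of Magnitude and Shattering}

The effective size is the \emph{magnitude}, in the sense of
Leinster~\cite{Lei}, of $X$ with the metric $d\cdot\log(1/q)$. The closest
earlier result is due to Leinster and Meckes~\cite[Theorem~4.6]{LM17}; see
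also~\cite{LM21}. They prove that a compact convex set $X\subseteq\ell_1^N$ has
magnitude at most
\begin{equation}\label{eq:LM}
 \sum_{J\subseteq[N]}2^{-|J|}\operatorname{vol}_{|J|}(\pi_JX),
\end{equation}
with equality if $X$ has nonempty interior. Here $\pi_J$ is the coordinate
projection. Their work also treats $\ell_1$-convex sets.

A set $X$ \emph{shatters} a set $S$ of variables if every assignment to $S$
extends to a member of $X$. Let $\sh X$ be the family of these sets. Pajor's
form~\cite{Paj} of the lemma of Sauer and Shelah~\cite{Sau,She} states that
\begin{equation}\label{eq:pajor}
 |X|\le|\sh X|.
\end{equation}
Sets attaining equality are called \emph{ample}, or
lopsided~\cite{Law,Wie,BCDK06}. They are the discrete analogues of
$\ell_1$-convex sets~\cite{BCDK26}. Dudley~\cite{Dud} and Haussler~\cite{Hau}
bound packing numbers by applying the Sauer--Shelah lemma to random projections.
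Rudelson and Vershynin~\cite{RV} bound covering numbers by counting shattered
cells. Such bounds do not directly control the magnitude, because a balanced
weight can have negative entries.

\subsection{The Work of Cui, Liu and Yu}

Sch\"oning's local search~\cite{Sch} was derandomized by Moser and
Scheder~\cite{MS}. Liu~\cite{Liu} accelerated it by restricting the search to
the solution spaces of disjoint chains of clauses. For $k=3$, a solution space
$X$ contributes a factor $1/\lambda_X$ to the running time, where the
\emph{characteristic value} is
\[
 \lambda_X=\max_\pi\min_{a\in X}\sum_{b\in X}\pi(b)2^{-d(a,b)}
\]
and $\pi$ ranges over the probability distributions on $X$. This is the
definition of Cui, Liu and Yu~\cite[Appendix~A.4]{CLY}, who show that
\begin{equation}\label{eq:lambda}
 \lambda_X\ge1/M(X),\qquad\text{with equality if }w_X\ge0.
\end{equation}
They compute $M$ along chains by a recurrence, and estimate it case by case for
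blocks, in which one or two further clauses join several chains. Their algorithm
weighs the resulting gain against the cost of enumerating \emph{ports}, which
are variables chosen to meet the clauses.

\subsection{Our Contribution}

We give bounds that hold for every set of clauses, whatever its overlaps and
signs. Two parameters appear,
\[
 t=\frac{1-q}{1+q}\qquad\text{and}\qquad 1-q,
\]
which equal $1/3$ and $1/2$ for 3-SAT. In an ample set, each shattered set $S$
contributes exactly $t^{|S|}$ to the effective size. This is a discrete
counterpart of~\eqref{eq:LM}, and~\eqref{eq:pajor} suggests that no set can do
better. We show that some sets do, and that the correct general contribution is
$(1-q)^{|S|}$, up to an absolute constant. For 3-CNFs we also show that signs
cannot make the gain per port smaller than that of a single clause.

\paragraph{Relation to subexponential algorithms.}
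Subexponential algorithms for $k$-SAT were announced in October
2026~\cite{OAI}. Our results concern the geometry of solution spaces and are
independent of those algorithms. We claim no new running time.

\subsection{Our Concrete Results}

For a CNF $F$, let $A(F)$ be its solution space and put $M(F)=M(A(F))$. Let
$F^-$ be the monotone formula obtained by making every literal negative. A set
of variables is \emph{independent} if it does not contain all the variables of
any clause. Define
\[
 Z_X(u)=\sum_{S\in\sh X}u^{|S|},\qquad
 I_F(u)=\sum_{S\text{ independent}}u^{|S|}.
\]
Every set shattered by $A(F)$ is independent, so $Z_{A(F)}(u)\le I_F(u)$ for
$u\ge0$.

\begin{theorem}[Ample sets]\label{thm:ample}
If $X$ is ample, then $M(X)=Z_X(t)$. In particular, $M(F^-)=I_F(t)$ for every
CNF $F$, and $M(F)\le M(F^-)$ if the variable--clause incidence graph of $F$ is
a forest.
\end{theorem}

The next theorem is our main result.

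\begin{theorem}[Sauer--Shelah lemma for effective size]\label{thm:main}
Let $0<q<1$.
\begin{enumerate}
\item Every $X\subseteq\{0,1\}^n$ satisfies $M(X)\le Z_X(1-q)$. Hence every CNF
satisfies $M(F)\le I_F(1-q)$.
\item If $c_0,c_1,\ldots\ge0$ satisfy $M(X)\le\sum_{S\in\sh X}c_{|S|}$ for all
$n$ and all $X$, then $c_d\ge0.37\,(1-q)^d$ for every $d\ge1$.
\item For every $d\ge1$ there is a satisfiable Horn formula $F$ of width at most
$d+1$ with
\[
 M(F)\ge0.37\,I_F(1-q)\qquad\text{and}\qquad
 M(F)\ge0.37\,(1+q)^d\,M(F^-).
\]
\end{enumerate}
\end{theorem}

In particular, no inequality $M(X)\le C\,Z_X(u)$ with $u<1-q$ and a constant $C$
holds for all $X$.

Let the \emph{port number} $\tau(F)$ be the least size of a set of variables
that meets every clause of $F$.

\begin{theorem}[Gain per port]\label{thm:ports}
Let $q=1/2$, and let $F$ be a CNF on $n$ variables whose clauses have between
one and three literals. Then
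\[
 M(F)\le\Bigl(\frac43\Bigr)^n\Bigl(\frac{63}{64}\Bigr)^{\tau(F)},
\]
with equality if $F$ consists of disjoint $3$-clauses.
\end{theorem}

In~\cite{CLY}, the \emph{weight} of a satisfiable set $F$ of $3$-clauses is
$n\log\frac43+\log\lambda_{A(F)}$. By~\eqref{eq:lambda} and
Theorem~\ref{thm:ports}, it is always at least $\tau(F)\log\frac{64}{63}$.
Section~\ref{sec:general} gives a weaker bound of this kind for $k\ge4$, and an
extension of~\eqref{eq:LM} to all compact subsets of $\ell_1^N$.

The optimality of $1-q$ concerns $M$ and uses clauses of unbounded width. We do
not determine the best parameter for a fixed width, or for $1/\lambda$ in place
of $M$. Section~\ref{sec:small} shows that $t$ is too small for $k$-CNFs at
$q=1/(k-1)$, and for $1/\lambda$ on 3-CNFs.

\subsection{Our Main Technique}

The entry $q^{d(x,y)}$ is the probability that $x$ and $y$ agree on a random set
of variables. For ample sets, this turns the equation $K[X]w=\one$ into a
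statement about Euler characteristics. For general sets, it lets us use Dudley's
idea of a random projection even though the weights have both signs.

The lower bound rests on an exact formula for a down-closed family with extra
points added. We want each extra point to add a constant to $M$, while creating
only about $(1-q)^{-d}$ shattered sets, all of size $d$. The difficulty is that
a large down-closed family is needed below each point, and its own shattered
sets swamp the gain. We therefore let many points share that family, using the
secret-sharing scheme of Ito, Saito and Nishizeki~\cite{ISN}.

For Theorem~\ref{thm:ports}, a branching inequality shows that no literal occurs
twice in a smallest counterexample. Gallai's lemma on matchings then determines
its port number.

\section{Preliminaries}

We fix notation, and then collect the basic facts about effective size and
shattering.

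\subsection{Notations}

\paragraph{Assignments.}
The variable set is $V$, with $|V|=n$. We identify an assignment with its set of
true variables. For $T\subseteq V$, the projection of $X$ to $T$ is $X_T$. Once
a variable $x$ is chosen, $X_0,X_1\subseteq\{0,1\}^{V\setminus\{x\}}$ denote the
sections of $X$ at $x=0$ and $x=1$.

\paragraph{Random Sets.}
We write $T\sim\rho$ if $T$ contains each element independently with probability
$\rho$.

\paragraph{Formulas.}
A clause contains at most one literal of each variable. The formula $F-x$
consists of the clauses of $F$ that avoid $x$. The formula $F|_{\ell=0}$ is
obtained by making the literal $\ell$ false and simplifying. The \emph{length}
of $F$ is its number of literal occurrences.

\paragraph{The Empty Set.}
We put $M(\varnothing)=0$ and $\sh\varnothing=\varnothing$, so $\varnothing$ is
ample.

\subsection{Preliminaries for Effective Size}

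The matrix $K[X]$ is a principal submatrix of a tensor power of
$\left(\begin{smallmatrix}1&q\\q&1\end{smallmatrix}\right)$, so it is positive
definite. Completing the square gives
\begin{equation}\label{eq:var}
 M(X)=\max_{w\in\mathbb R^X}\mathcal E(w),\qquad
 \mathcal E(w)=2\sum_xw(x)-\sum_{x,y}q^{d(x,y)}w(x)w(y).
\end{equation}
Hence $M$ is monotone under inclusion. Tensor products of balanced weights give
$M(X\times Y)=M(X)M(Y)$, and $M(\{0,1\})=1+t$.

The next lemma is an inequality form of the fiber-extension identity
of~\cite{CLY} for one variable.

\begin{lemma}[Branching]\label{lem:branch}
For any variable and either $b\in\{0,1\}$,
\[
 M(X)\le M(X_0\cup X_1)+t\,M(X_b).
\]
\end{lemma}

\begin{proof}
Let $w_0,w_1$ be the sections of $w\in\mathbb R^X$, extended by zero. Since
$t(1+q)=1-q$ and $t(1+q)^2=1-q^2$, expansion gives
\[
 \mathcal E(w)=\mathcal E(w_{1-b}+qw_b)+t\,\mathcal E\bigl((1+q)w_b\bigr).
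\]
The two vectors on the right are supported on $X_0\cup X_1$ and on $X_b$.
Apply~\eqref{eq:var}.
\end{proof}

\subsection{Preliminaries for Shattering}

The definition of shattering gives, for any variable $x$,
\begin{equation}\label{eq:sh}
 \sh X=\sh(X_0\cup X_1)\mathbin{\dot\cup}
 \{S\cup\{x\}:S\in\sh X_0\cap\sh X_1\}.
\end{equation}
The following facts are known~\cite{Wie,BCDK06}. A short proof is included in
Appendix~\ref{app:cubes}.

\begin{lemma}[Counting subcubes]\label{lem:cubes}
If $X$ is ample, then so is its intersection with any subcube, and
\[
 \sum_{c\subseteq X}u^{\dim c}=Z_X(1+u),
\]
where $c$ ranges over the subcubes contained in $X$. In particular,
$\sum_{c\subseteq X}(-1)^{\dim c}=1$ if $X\ne\varnothing$.
\end{lemma}

\section{Warmup: An Exact Formula for Ample Sets}

In this section we prove Theorem~\ref{thm:ample} by writing down the balanced
weight.

\begin{lemma}\label{lem:weight}
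If $X$ is ample and $a\in X$, then
\[
 w_X(a)=\sum_{c:\ a\in c\subseteq X}\Bigl(-\frac q{1+q}\Bigr)^{\dim c}.
\]
\end{lemma}

\begin{proof}
Let $w$ be the vector on the right, and fix $a\in X$. For a subcube $c$ we have
$\sum_{y\in c}q^{d(a,y)}=(1+q)^{\dim c}q^{d(a,c)}$. Thus
\[
 (K[X]w)(a)=\sum_{c\subseteq X}(-1)^{\dim c}q^{\dim c+d(a,c)}.
\]
Take $T\sim q$, and let $C_T$ be the subcube through $a$ whose free variables
are $T$. We have $c\subseteq C_T$ exactly when $T$ contains the free variables
of $c$ and the fixed variables on which $c$ differs from $a$. This has
probability $q^{\dim c+d(a,c)}$. Therefore
\[
 (K[X]w)(a)=\E\sum_{c\subseteq X\cap C_T}(-1)^{\dim c}=1
\]
by Lemma~\ref{lem:cubes}, because $X\cap C_T$ is ample and contains $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ample}]
Summing the weights and applying Lemma~\ref{lem:cubes} gives
\[
 M(X)=\sum_{c\subseteq X}\Bigl(-\frac{2q}{1+q}\Bigr)^{\dim c}=Z_X(t).
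\]
The solutions of $F^-$ are the independent sets of $F$. They form a down-closed
family, and such a family shatters exactly its own members. So
$M(F^-)=I_F(t)$.

It remains to show that $X=A(F)$ is ample when the incidence graph is a forest,
since then $M(F)=Z_X(t)\le I_F(t)$. We use induction on $n$. The claim is clear
if $F$ has no clause or has an empty clause. Otherwise the forest has a leaf,
which is a unit clause on some variable $x$ or a variable $x$ that occurs once.
In both cases one section at $x$ contains the other, say $X_0\subseteq X_1$.
Both sections are ample by induction, and~\eqref{eq:sh} gives
$|\sh X|=|\sh X_1|+|\sh X_0|=|X|$.
\end{proof}

This covers every chain in which consecutive clauses share exactly one variable.
It also covers every block in which a single center clause shares one variable
with each of several such chains.

\section{A Sauer--Shelah Lemma for Arbitrary Sets}

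In this section we prove Theorem~\ref{thm:main}. We give the upper bound, then
an exact formula for certain sets that need not be ample, and then the examples.

\subsection{The Upper Bound}

For later use we allow each variable $i$ its own parameter $q_i\in(0,1)$. The
entries of $K[X]$ are then $\prod_{i:x_i\ne y_i}q_i$, and~\eqref{eq:var} holds
with these entries. Part~1 of Theorem~\ref{thm:main} is the case $q_i=q$.

\begin{lemma}\label{lem:upper}
$M(X)\le\sum_{S\in\sh X}\prod_{i\in S}(1-q_i)$.
\end{lemma}

\begin{proof}
Let $T$ contain each $i$ independently with probability $1-q_i$. Then
$K[X]_{x,y}=\Pr[x_T=y_T]$. For $w\in\mathbb R^X$ and $u\in X_T$, let $w_T(u)$ be
the sum of $w(x)$ over all $x$ with $x_T=u$. Since $2s-s^2\le1$ for real $s$,
\[
 \mathcal E(w)=\E\sum_{u\in X_T}\bigl(2w_T(u)-w_T(u)^2\bigr)\le\E|X_T|.
\]
By~\eqref{eq:pajor}, $|X_T|$ is at most the number of $S\in\sh X$ with
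$S\subseteq T$. Take expectations.
\end{proof}

\subsection{Adding Points to a Down-Closed Family}

\begin{lemma}[Extension identity]\label{lem:extend}
Let $D$ be a nonempty down-closed family. Let $z_1,\ldots,z_N\notin D$ satisfy
$z_i\cap z_j\in D$ for $i\ne j$. Let $P_i(\rho)$ be the probability that a
subset $T\sim\rho$ of $z_i$ is not in $D$. Then
\[
 M\bigl(D\cup\{z_1,\ldots,z_N\}\bigr)
 =Z_D(t)+\sum_{i=1}^N\frac{P_i(1-q)^2}{P_i(1-q^2)}.
\]
\end{lemma}

\begin{proof}
Take orthonormal vectors $e_S$ for $S\subseteq V$, and define
\[
 \Phi(x)=\sum_{S\subseteq x}q^{|x\setminus S|}(1-q^2)^{|S|/2}e_S,
 \qquad h=\sum_{S\subseteq V}t^{|S|/2}e_S.
\]
The binomial theorem and the identity $t(1-q^2)=(1-q)^2$ give
\[
 \langle\Phi(x),\Phi(y)\rangle=q^{d(x,y)},\qquad\langle h,\Phi(x)\rangle=1.
\]
So $\mathcal E(w)=2\langle h,v\rangle-\|v\|^2$ with $v=\sum_xw(x)\Phi(x)$.
By~\eqref{eq:var}, $M(X)$ is the squared length of the projection of $h$ onto
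the span of $\Phi(X)$.

The vectors $\Phi(x)$ are triangular with respect to inclusion, with nonzero
diagonal. Hence $\Phi(D)$ has the same span as $\{e_S:S\in D\}$, and this
subspace contributes $Z_D(t)$. The component of $\Phi(z_i)$ orthogonal to it is
\[
 \psi_i=\sum_{S\subseteq z_i,\ S\notin D}q^{|z_i\setminus S|}(1-q^2)^{|S|/2}e_S.
\]
The $\psi_i$ have disjoint supports, because $z_i\cap z_j\in D$. Each therefore
contributes $\langle h,\psi_i\rangle^2/\|\psi_i\|^2$. Finally,
$\langle h,\psi_i\rangle=P_i(1-q)$ and $\|\psi_i\|^2=P_i(1-q^2)$.
\end{proof}

\subsection{The Monotone Formula Is Not the Worst}\label{sec:small}

\begin{corollary}\label{cor:small}
For every $k\ge3$ and $q=1/(k-1)$, there is a $k$-CNF $F$ on $2k-2$ variables
with $M(F)>M(F^-)$. For $k=3$ it also satisfies
$\lambda_{A(F)}<\lambda_{A(F^-)}$.
\end{corollary}

\begin{proof}
Put $d=k-1$, and split $V$ into two halves of size $d$. Let $F$ say that if all
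variables of one half are true, then each variable of the other half is true.
Then $A(F)=D\cup\{V\}$, where $D$ consists of the sets containing neither half.
The independent sets are the members of $D$ and the two halves. With $a=(1-q)^d$
and $b=(1-q^2)^d$ we have $a^2/b=t^d$. Lemma~\ref{lem:extend} and
Theorem~\ref{thm:ample} give
\[
 M(F)=Z_D(t)+t^d\,\frac{(2-a)^2}{2-b},\qquad M(F^-)=Z_D(t)+2t^d.
\]
Since $b=a(1+1/d)^d\ge2a$, we have $(2-a)^2>4-4a\ge2(2-b)$.

For $k=3$ the two values are $208/69$ and $3$. Direct substitution shows that
the balanced weight of $A(F)$ equals
$\frac{16}{207},\frac{60}{207},\frac{64}{207},\frac{112}{207}$ on the solutions
with $0,1,2,4$ true variables, respectively. It is positive,
so~\eqref{eq:lambda} gives $\lambda_{A(F)}=69/208<1/3\le\lambda_{A(F^-)}$.
\end{proof}

The gain in this example is small, because $Z_D(t)$ dominates both sides. The
next construction makes that term negligible.

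\subsection{The Matching Lower Bound}

Fix $d\ge1$ and put
\[
 r=\bigl\lceil(1-q)^{-d}\bigr\rceil\ge2,\qquad \xi=r(1-q)^d\in[1,2).
\]
Let $m$ be a large integer. A \emph{secret} is an array $y:[d]^r\to[m]$, so
there are $N=m^{d^r}$ secrets. For $i\in[r]$ and $j\in[d]$, define the
\emph{slice} $G_{ij}=\{g\in[d]^r:g_i=j\}$. There is one Boolean variable
$(i,j,u)$ for each slice $G_{ij}$ and each filling $u:G_{ij}\to[m]$. For a
secret $y$, put
\[
 B_i(y)=\{(i,j,y|_{G_{ij}}):j\in[d]\},\qquad z(y)=\bigcup_{i=1}^rB_i(y).
\]
For example, if $r=2$ then $y$ is a matrix, $B_1(y)$ lists its rows and $B_2(y)$
lists its columns.

Call the sets $B_i(y)$ \emph{keys}. The slices $G_{i1},\ldots,G_{id}$ partition
$[d]^r$, so a key determines its secret. There are thus $rN$ keys, each of size
$d$, and $z(y)$ contains only its own $r$ disjoint keys. Let $D$ be the family
of sets that lie in some $z(y)$ and contain no key.

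The Horn formula $F_m$ has two kinds of clauses, both of width at most $d+1$:
\begin{itemize}
\item $\bar v\lor\bar v'$, for any two variables whose fillings disagree on a
common cell;
\item $\bigl(\bigwedge_{v\in B_i(y)}v\bigr)\to v'$, for every key $B_i(y)$ and
every $v'\in z(y)\setminus B_i(y)$.
\end{itemize}

\begin{lemma}[Structure of $F_m$]\label{lem:structure}
The solutions of $F_m$ are the members of $D$ and the sets $z(y)$. The
independent sets of $F_m$ are the members of $D$ and the keys, and all of them
are shattered by $A(F_m)$. Moreover, $|D|\le2^{rd}N/m$.
\end{lemma}

\begin{proof}
Pairwise compatible fillings extend to a secret. So a set $S$ satisfies the
clauses of the first kind exactly when it lies in some $z(y)$. If such an $S$
contains no key, then it belongs to $D$, and it is both a solution and
independent. If it contains a key, then it is a solution exactly when $S=z(y)$,
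and it is independent exactly when it equals that key.

The members of $D$ are shattered because $D$ is down-closed. A key $B_i(y)$ is
shattered because its proper subsets belong to $D$ and
$z(y)\cap B_i(y)=B_i(y)$.

To count $D$, first choose which slices a set $S\in D$ uses, in at most $2^{rd}$
ways. Since $S$ contains no key, for every $i$ some slice $G_{i,g_i}$ is unused.
The cell $(g_1,\ldots,g_r)$ then lies in no used slice. So the used slices have
at most $N/m$ compatible fillings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 2 and 3]
For $y\ne y'$, the set $z(y)\cap z(y')$ contains no key and so belongs to $D$.
Hence Lemma~\ref{lem:extend} applies to $A(F_m)$, with
$P(\rho)=1-(1-\rho^d)^r$ for every $z(y)$. Since $P(1-q^2)\le1$ and
$P(1-q)\ge1-e^{-\xi}$, we get $M(F_m)\ge N(1-e^{-\xi})^2$.

The inequality $1-e^{-\xi}\ge0.399+0.232\,\xi$ holds at $\xi=1$ and $\xi=2$, and
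so on $[1,2]$ by concavity. By the AM--GM inequality,
\begin{equation}\label{eq:lower}
 M(F_m)\ge4\cdot0.399\cdot0.232\,\xi N>0.3702\cdot rN(1-q)^d.
\end{equation}

Now let $m\to\infty$ with $q$ and $d$ fixed. By Lemma~\ref{lem:structure}, the
shattered sets, which are also the independent sets, are the $rN$ keys of size
$d$ and $o(N)$ further sets of size at most $rd$. Consequently,
\[
 \sum_{S\in\sh A(F_m)}c_{|S|}=rN\bigl(c_d+o(1)\bigr),\qquad
 I_{F_m}(u)=rN\bigl(u^d+o(1)\bigr)\quad\text{for fixed }u>0.
\]
The first identity and~\eqref{eq:lower} give part~2. The second, at $u=1-q$ and
at $u=t$, gives part~3 for large $m$, because $M(F_m^-)=I_{F_m}(t)$ and
$(1-q)/t=1+q$.
\end{proof}

\section{The Gain per Port for 3-CNFs}

In this section we prove Theorem~\ref{thm:ports}. Here $q=1/2$, $t=1/3$, and all
clauses have at most three literals. Put
\[
 \beta=\frac{64}{63},\qquad R(F)=\Bigl(\frac34\Bigr)^nM(F),\qquad
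 \sigma(F)=R(F)\,\beta^{\tau(F)},
\]
with $\sigma(F)=0$ if $F$ contains the empty clause. We must show that
$\sigma(F)\le1$.

The value $R(F)$ is unaffected by unused variables and does not increase when a
clause is added. Both $R$ and $\sigma$ are multiplicative over variable-disjoint
formulas. A single $3$-clause has $M=(4/3)^3-(1/3)^3$ by
Theorem~\ref{thm:ample}, and so $\sigma=1$. This proves the statement about
equality.

Let $\ell$ be a literal of a variable $x$. Let $F'$ be $F-x$, possibly with
added clauses that avoid $x$ and are implied by $F$. Lemma~\ref{lem:branch} and
monotonicity give
\begin{equation}\label{eq:R}
 R(F)\le\tfrac34R(F')+\tfrac14R(F|_{\ell=0}).
\end{equation}
Both formulas on the right contain $F-x$, and $\tau(F-x)\ge\tau(F)-1$. Hence
\begin{equation}\label{eq:sigma}
 \sigma(F)\le\beta\Bigl(\tfrac34\sigma(F')+\tfrac14\sigma(F|_{\ell=0})\Bigr).
\end{equation}
We take $F'=F-x$ unless stated otherwise.

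\subsection{Formulas with Short Clauses}

\begin{lemma}\label{lem:short}
Suppose that $\sigma\le1$ for all formulas of length less than $L$, and let $G$
have length at most $L$.
\begin{enumerate}
\item If $G$ has a unit clause, then $\sigma(G)\le s_1:=16/21$.
\item If $G$ has a $2$-clause, then $\sigma(G)\le s_2:=1264/1323$.
\item If $G$ has two $2$-clauses with different variable sets, then
$\sigma(G)\le15/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every use of~\eqref{eq:sigma} below leads to formulas shorter than $G$. The
hypothesis and the parts already proved apply to them.

Falsifying a unit clause on $x$ creates the empty clause, so
$\sigma(G)\le s_1\sigma(G-x)$. This proves part~1. It also shows that two unit
clauses on different variables give $\sigma\le s_1^2$.

Falsifying one literal of a $2$-clause gives
$\sigma(G)\le\beta(\frac34+\frac14s_1)=s_2$, which is part~2. It follows that a
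unit clause and a $2$-clause disjoint from it give $\sigma\le s_1s_2$.

For part~3 there are three cases. Below, $\ell,\ell_1,\ell_2$ are literals of
distinct variables.
\begin{itemize}
\item The two clauses are disjoint. Falsifying a literal of the first gives
$\sigma(G)\le\beta(\frac34s_2+\frac14s_1s_2)=s_2^2<0.913$.
\item The clauses are $\ell\lor\ell_1$ and $\ell\lor\ell_2$. Falsifying $\ell$
gives $\sigma(G)\le\beta(\frac34+\frac14s_1^2)<0.910$.
\item The clauses are $\ell\lor\ell_1$ and $\bar\ell\lor\ell_2$. Let $x$ be the
variable of $\ell$, and let $G'$ be $G-x$ with the resolvent $\ell_1\lor\ell_2$
added. It is shorter than $G$. Falsifying $\ell$ gives
$\sigma(G)\le\beta(\frac34s_2+\frac14s_1)<0.922$.
\end{itemize}
All three values are below $15/16$.
\end{proof}

\subsection{Formulas with Two Occurrences per Variable}

\begin{lemma}\label{lem:two}
Let $F$ consist of $N$ clauses with three literals each, and let every variable
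occur in at most two of them. Suppose that every nonempty $G\subseteq F$ has a
variable occurring in exactly one clause of $G$. Then $R(F)\le\beta^{-2N/3}$.
\end{lemma}

\begin{proof}
The hypothesis passes to subformulas, so we use induction on $N$. The case $N=0$
is clear. Choose a clause on variables $x_1,x_2,x_3$ such that $x_1$ occurs in
no other clause. Let $F_j$ consist of the clauses avoiding $x_1,\ldots,x_j$.
Then $N-j\le|F_j|<N$. Apply~\eqref{eq:R} three times, falsifying the literals of
the chosen clause in order. The last restriction contains the empty clause, so
\[
 R(F)\le\tfrac34R(F_1)+\tfrac3{16}R(F_2)+\tfrac3{64}R(F_3)
 \le\beta^{-2N/3}\Bigl(\tfrac34\theta+\tfrac3{16}\theta^2+\tfrac3{64}\theta^3\Bigr),
\]
where $\theta=\beta^{2/3}<1.011$. The last factor is less than $0.999$.
\end{proof}

\subsection{Combination of the Two Cases}

Let $\nu(\Gamma)$ be the matching number of a graph $\Gamma$. We use Gallai's
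lemma (see~\cite[Section~3.1]{LP}): if $\Gamma$ is connected and
$\nu(\Gamma-v)=\nu(\Gamma)$ for every vertex $v$, then $\Gamma$ has exactly
$2\nu(\Gamma)+1$ vertices.

\begin{proof}[Proof of Theorem~\ref{thm:ports}]
Suppose that $F$ is a formula of least length with $\sigma(F)>1$, and let $N$ be
its number of clauses. By parts~1 and~2 of Lemma~\ref{lem:short}, every clause
has three literals. Deleting any clause lowers $\tau$, since otherwise we would
obtain a shorter counterexample. In particular, different clauses have different
variable sets.

If a literal $\ell$ occurs in two clauses, then part~3 of Lemma~\ref{lem:short}
applies to $F|_{\ell=0}$. Now~\eqref{eq:sigma} gives
$\sigma(F)\le\beta(\frac34+\frac{15}{64})=1$, a contradiction. So every variable
occurs in at most two clauses.

Let $\Gamma$ be the graph on the clauses in which two clauses are adjacent if
they share a variable. It is connected, because $\sigma$ is multiplicative. We
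claim that $\tau(F)=N-\nu(\Gamma)$. One variable for each edge of a maximum
matching and one for each unmatched clause meet all clauses. Conversely, given a
set meeting all clauses, assign each clause to one of its variables in that set.
The variables that receive two clauses define a matching, so the set has at
least $N-\nu(\Gamma)$ elements.

The same identity holds after a clause $C$ is deleted. As this lowers $\tau$, we
get $\nu(\Gamma-C)=\nu(\Gamma)$ for every $C$. By Gallai's lemma, $N$ is odd and
$\tau(F)=(N+1)/2$. A single clause has $\sigma=1$, so $N\ge3$ and
$\tau(F)\le2N/3$.

The length $3N$ is odd, so some variable occurs exactly once in $F$. Every
nonempty proper subformula $G$ shares a variable with a clause outside $G$, and
this variable occurs exactly once in $G$. Lemma~\ref{lem:two} now gives
$R(F)\le\beta^{-2N/3}\le\beta^{-\tau(F)}$, a contradiction.
\end{proof}

\section{Generalization to Larger \texorpdfstring{$k$}{k} and to
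\texorpdfstring{$\ell_1$}{l1}}\label{sec:general}

\subsection{The Gain per Port for Larger \texorpdfstring{$k$}{k}}

A variant of Lemma~\ref{lem:upper} loses nothing on unused variables.

\begin{theorem}\label{thm:k}
Every $X\subseteq\{0,1\}^n$ satisfies
$M(X)\le(1+t)^n\Pr_{S\sim t/2}[S\in\sh X]$. If all clauses of $F$ have between
one and $k$ literals, then
\[
 M(F)\le(1+t)^n\bigl(1-(t/2)^k\bigr)^{\tau(F)}.
\]
\end{theorem}

\begin{proof}
Take $T\sim t$ and put $\kappa_T=2^{|T|}(1+t)^{-n}$. Since $q=(1-t)/(1+t)$,
checking one coordinate at a time gives
$q^{d(x,y)}=\E[\kappa_T\,\one\{x_T=y_T\}]$. With $w_T$ as in
Lemma~\ref{lem:upper},
\[
 \mathcal E(w)=\E\sum_{u\in X_T}\bigl(2w_T(u)-\kappa_Tw_T(u)^2\bigr)
 \le(1+t)^n\,\E\bigl[2^{-|T|}|X_T|\bigr].
\]
By~\eqref{eq:pajor}, $2^{-|T|}|X_T|$ is at most the probability that a uniform
subset $S$ of $T$ is shattered. Overall $S\sim t/2$, which proves the first
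claim.

For the second, reveal $S\sim t/2$ in rounds. In each round, take a clause with
no variable known to lie outside $S$. Reveal its remaining variables one by one
until one lies outside $S$. With conditional probability at least $(t/2)^k$ none
does, and then $S$ is not independent. Each completed round finds exactly one
variable outside $S$, so a suitable clause exists in each of the first $\tau(F)$
rounds. Hence $S$ is independent with probability at most
$(1-(t/2)^k)^{\tau(F)}$.
\end{proof}

For disjoint $k$-clauses, the exact value has $(t/(1+t))^k$ in place of
$(t/2)^k$. At $q=1/(k-1)$ with $k\ge3$, the second quantity is
$(1-1/k)^k\ge8/27$ times the first.

\subsection{Magnitude without Convexity}

For a compact set $X\subseteq\ell_1^N$, the magnitude $\operatorname{Mag}(X)$ is
the supremum of the magnitudes of its finite subsets, computed with the kernel
$e^{-\|x-y\|_1}$. For $J\subseteq[N]$, let $H_J(X)$ be the open set of points
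$c\in\mathbb R^J$ such that $\pi_JX$ meets all $2^{|J|}$ open orthants with apex
$c$. This is an open version of the coordinate convex hull of~\cite{RV}. If $X$
is convex, it is the interior of $\pi_JX$.

\begin{corollary}\label{cor:l1}
Every nonempty compact set $X\subseteq\ell_1^N$ satisfies
\[
 \operatorname{Mag}(X)\le\sum_{J\subseteq[N]}\operatorname{vol}_{|J|}H_J(X),
\]
where $J=\varnothing$ contributes $1$. If the inequality remains true for all
$N$ and $X$ with coefficients $c_{|J|}\ge0$ inserted, then $c_d\ge0.37$ for
every $d\ge1$.
\end{corollary}

Thus the factors $2^{-|J|}$ in~\eqref{eq:LM} cannot be kept, or replaced by any
factors tending to zero, for general compact sets.

\begin{proof}
The sets $H_J$ grow with $X$, so we may assume that $X$ is finite. On each axis,
consider the gaps between consecutive coordinate values of $X$. Give each gap
$i$ a Boolean variable recording on which side of it a point lies, and put
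$q_i=e^{-L_i}$, where $L_i$ is the length of the gap. This encoding preserves
the kernel. A shattered set has at most one gap on each axis, and the product of
its gaps is an open box in the corresponding $H_J(X)$. For a fixed $J$ these
boxes are disjoint. Now use Lemma~\ref{lem:upper} and $1-q_i\le L_i$.

Conversely, let $X\subseteq\{0,\varepsilon\}^N$. Then $H_J(X)$ is
$(0,\varepsilon)^J$ if $J$ is shattered, and is empty otherwise. Part~2 of
Theorem~\ref{thm:main} with $q=e^{-\varepsilon}$ gives
$c_d\varepsilon^d\ge0.37(1-e^{-\varepsilon})^d$. Let $\varepsilon\to0$.
\end{proof}

\begin{corollary}
Let $\mu$ be a probability measure, and let $\mathcal C$ be a family of
measurable sets of VC dimension at most $d$. For every $s>0$, every finite
subspace of $\mathcal C$ with the metric $s\,\mu(A\triangle B)$ has magnitude at
most $\sum_{j=0}^ds^j/j!$.
\end{corollary}

\begin{proof}
Use as variables the atoms of positive measure $\mu_i$ generated by the finite
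subfamily, with $q_i=e^{-s\mu_i}$. A shattered set has at most $d$ atoms. Apply
Lemma~\ref{lem:upper}, together with $1-q_i\le s\mu_i$ and
$\sum_{|S|=j}\prod_{i\in S}\mu_i\le1/j!$.
\end{proof}

\appendix
\section{Subcubes of Ample Sets}\label{app:cubes}

\begin{proof}[Proof of Lemma~\ref{lem:cubes}]
Let $X$ be ample and fix a variable $x$. By~\eqref{eq:pajor} and~\eqref{eq:sh},
\[
 |X|=|X_0|+|X_1|\le|\sh X_0|+|\sh X_1|
 =|\sh X_0\cup\sh X_1|+|\sh X_0\cap\sh X_1|\le|\sh X|.
\]
Equality holds throughout, so both sections are ample. Repeating this shows that
the intersection of $X$ with any subcube is ample. Similarly,
\[
 |X|=|X_0\cup X_1|+|X_0\cap X_1|
 \le|\sh(X_0\cup X_1)|+|\sh(X_0\cap X_1)|\le|\sh X|.
\]
So $X_0\cap X_1$ is ample, and it shatters a set $S\not\ni x$ exactly when $X$
shatters $S\cup\{x\}$.

For $S\ni x$, the subcubes of $X$ with free set $S$ correspond to the subcubes
of $X_0\cap X_1$ with free set $S\setminus\{x\}$. By induction on $|S|$,
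starting from $|X|=|\sh X|$, the number of subcubes of $X$ with free set $S$
equals the number of $S'\in\sh X$ containing $S$. Hence
\[
 \sum_{c\subseteq X}u^{\dim c}
 =\sum_{S'\in\sh X}\sum_{S\subseteq S'}u^{|S|}=Z_X(1+u).
\]
At $u=-1$ this equals $1$ whenever $X$ is nonempty.
\end{proof}

\end{document}
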